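# Towards Understanding the Capacity of Linear Mixup Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with Mixup sees convex combinations of the training points, so nothing forces it to classify the original points correctly. For linear models on $n$ Gaussian points in $\mathbb R^d$, it is known to do so when $d$ is much larger than $n$. We ask how many points such a model can fit. Standard training fits about $2d$. We prove that Mixup with any fixed symmetric mixing density $f$ fits only $d+(c_f+o(1))\,d/(2\log d)$, where $c_f$ is explicit. The same transition occurs, with a different constant, when the labels are a noiseless linear function of the data. We then determine how weak the mixing must be to recover the lost capacity. For every ratio $n/d\in(1,2)$, Mixup with $\mathrm{Beta}(\alpha,\alpha)$ has a sharp threshold at $\alpha=1/(\sigma\sqrt{8\log n})$, where $\sigma$ depends only on the ratio and is the Lagrange multiplier of an explicit convex program. Beyond both thresholds, we find the exact exponent of the training error.

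## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples and their labels. Chidambaram et al. (2022) asked when the resulting model also minimizes the error on the original data. For rich function classes, they traced failure to collinearity between points of different classes. For linear models on $n$ Gaussian points in dimension $d>10n\log n+n-1$, they showed that Mixup learns the same classifier as standard training.

These two analyses leave a question between them. Gaussian points are never collinear, and they remain linearly separable under arbitrary fixed labels until $n\approx2d$ (Cover, 1965). Gradient descent on the logistic loss fits them throughout this range (Soudry et al., 2018). *How many of these points can a linear model fit when it is trained with Mixup?*

**Main Contributions and Related Work.** In Section 2, we show that every fixed mixing density loses half of Cover's capacity. The density matters only in a second-order term, which we compute exactly. We also locate the transition for data with a signal, including noiseless halfspaces and Gaussian mixtures. In Section 3, we let $\alpha\to0$ and find the critical mixing strength at each ratio $n/d\in(1,2)$. It is of order $1/\sqrt{\log n}$, because the training error decays like $\exp(-c/\alpha^2)$.

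The closest result is that of Chidambaram et al. (2022, Section 3.2). Their argument uses linear independence of the data, so it stops at $n=d$. Agreement with standard training also requires every point to be a support vector (Muthukumar et al., 2021), and the sharp threshold for that event is $d=2n\log n$ (Ardeshir et al., 2021). Later work on linear Mixup concerns the sample complexity of finding the Bayes direction (Oh & Yun, 2023) and calibration (Zhang et al., 2022). Other failures of Mixup have been attributed to conflicting or inaccurate mixed labels (Guo et al., 2019; Sohn et al., 2022; Liu et al., 2023). We know of no earlier threshold for its training error.

It is known that a convex loss can misclassify separable data (Long & Servedio, 2010), and that least squares has capacity about $d$ (see Opper et al., 1990). Our thresholds concern the first mistake among $n$ points, which a limiting distribution of margins does not detect. To reach this scale, we pin one margin to zero. This is a leave-one-out argument in the spirit of Mézard (1989), El Karoui et al. (2013) and Hsu et al. (2021). We combine it with the comparison inequality of Gordon (1988), applied to both a primal and a dual problem as in Stojnic (2013) and Thrampoulidis et al. (2015).

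## 2 Capacity with a Fixed Mixing Distribution

We introduce the setting in Section 2.1, give an exact criterion for misclassification in Section 2.2, and use it to locate the threshold in Section 2.3.

### 2.1 Setup

The data are $x_1,\dots,x_n\in\mathbb R^d$ with fixed labels $y_i\in\{\pm1\}$, each occurring $n/2$ times. We consider two models.

- In the **noise model**, the $x_i$ are independent $\mathcal N(0,I_d)$ vectors. We set $\tau=1$.
- In the **signal model**, the vectors $y_ix_i=(s_i,\xi_i)$ are i.i.d., with $\xi_i\sim\mathcal N(0,I_{d-1})$ independent of $s_i$. The law of $s_i$ is fixed, subgaussian and nonconstant. We set $\tau^2=\operatorname{Var}(s_1)/\mathbb E s_1^2$.

Taking $s_i\sim|\mathcal N(0,1)|$ gives Gaussian data labeled by a halfspace, with $\tau^2=1-2/\pi$. Taking $s_i\sim\mathcal N(t,1)$ gives a symmetric Gaussian mixture, with $\tau^2=1/(1+t^2)$.

**Mixup.** Let $\lambda$ have a density $f$ on $[0,1]$ that is symmetric about $1/2$, and let $\ell(t)=\log(1+e^{-t})$. The Mixup cross-entropy $J_{mix}(\theta)$ of the linear model $\theta\cdot x$ depends only on the margins $u_i=y_i\,\theta\cdot x_i$. A pair from the same class and a pair from different classes contribute, respectively,

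$$S(u,v)=\mathbb E\,\ell(\lambda u+(1-\lambda)v),\qquad D(u,v)=\mathbb E[\lambda\ell(Z)+(1-\lambda)\ell(-Z)],$$

where $Z=\lambda u-(1-\lambda)v$. Write $\varphi_{ij}=S$ if $y_i=y_j$ and $\varphi_{ij}=D$ otherwise. Then

$$nJ_{mix}(\theta)=L(u):=\frac1n\sum_{i,j=1}^n\varphi_{ij}(u_i,u_j).$$

The function $L$ is strictly convex and coercive. Let $\hat u$ be its minimizer over the subspace $U\subset\mathbb R^n$ of attainable margin vectors. We study the number of training mistakes,

$$N=\#\{i:\hat u_i\le0\}.$$

Since $U$ is unchanged by invertible linear maps of the data, the identity covariance is no restriction.

By symmetry, the minimizer of $L$ over all of $\mathbb R^n$ is a constant vector $\kappa\mathbf 1$. With $X=2\lambda-1$, stationarity says that $\kappa$ is the unique solution of

$$\mathbb E[X\tanh(\kappa X/2)]+\tanh(\kappa/2)=1+\mathbb EX^2,$$

so $\kappa>0$. Hence $N=0$ whenever the data are linearly independent. From now on, $k=n-d\ge1$.

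**Remark 2.1.** Balanced classes are needed for equal margins even when $n\le d$. With class proportions $\pi_\pm$ and class margins $u_\pm$, the loss is $\pi_+^2\ell(u_+)+\pi_-^2\ell(u_-)+2\pi_+\pi_-D(u_+,u_-)$. It can be stationary at $u_+=u_-$ only if $\pi_+=\pi_-$.

All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one. Both of our theorems take the following form.

**Definition 2.2.** Let $\mathcal E_n\to\infty$. Mixup has *error exponent* $\mathcal E_n$ if, for every fixed $\epsilon>0$:

1. $N=0$ w.h.p. when $\mathcal E_n\ge(1+\epsilon)\log n$.
2. $N/n=\exp(-(1+o(1))\mathcal E_n)$ in probability when $\mathcal E_n\le(1-\epsilon)\log n$.

### 2.2 A Criterion for Misclassification

Let $B$ be an $n\times k$ standard Gaussian matrix with rows $b_i$, independent of $s=(s_1,\dots,s_n)$. In the noise model, put $s=0$. Let $P$ be the orthogonal projection onto $s^\perp$. Given $s$, the space $U^\perp$ is a uniformly random $k$-dimensional subspace of $s^\perp$, so we may take

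$$U=\ker M^\top,\qquad M=PB.$$

For an index set $I$, let $u^I$ minimize $L$ over $\{u\in U:u_I=0\}$. Let $\mu^I\in\mathbb R^k$ be its Lagrange multiplier, so that

$$\partial_jL(u^I)=(M\mu^I)_j\quad\text{for }j\notin I.$$

We write $u^i,\mu^i$ when $I=\{i\}$, and set $t_i=\partial_iL(u^i)$.

**Lemma 2.3.** Suppose that $M$ has rank $k$ after row $i$ is deleted. Then $\hat u_i\le0$ if and only if $(M\mu^i)_i\le t_i$.

**Proof Sketch.** By convexity, the sign of $\hat u_i$ is decided by the slope of the constrained loss at $u_i=0$.

In the noise model, neither $u^i$ nor $\mu^i$ depends on $b_i$. Given the other rows, point $i$ is therefore misclassified with probability exactly $\Phi(t_i/|\mu^i|)$, where $\Phi$ is the standard normal distribution function.

### 2.3 When Mixup Stops Fitting the Data

The threshold involves the constants

$$q=\mathbb E\lambda^2,\qquad a=\mathbb E\big[\lambda^2\big(\ell''(\kappa)+\ell''(\kappa X)\big)\big],\qquad c_f=\Big(\frac{q}{\kappa a}\Big)^2.$$

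To interpret them, consider the loss of one point when all its partners have margin $\kappa$. Its curvature at margin $\kappa$ is $a$, and its slope at margin zero is $-q$.

**Theorem 2.4.** Fix $f$. Assume either the noise model with $k=o(n)$, or the signal model with $k=O(n/\log n)$. Then Mixup has error exponent

$$\mathcal E_n=\frac{c_f}{2\tau^2}\cdot\frac{n}{n-d}.$$

**Proof Sketch.** The orthogonal projection of $\kappa\mathbf 1$ onto $U$ nearly minimizes $L$, and all near-minimizers have nearly the same gradient. This gives $|\mu^i|\approx\kappa a\tau\sqrt{k/n}$ and $t_i\approx-q$. We then apply Lemma 2.3.

Thus, on data labeled by a halfspace, mistakes appear at

$$n-d\sim\frac{c_f}{1-2/\pi}\cdot\frac{d}{2\log d},$$

even though a perfect linear classifier exists for every $n$. In the noise model we can also cover all larger sample sizes.

**Proposition 2.5.** Fix $f$ and assume the noise model. If $\liminf k/n>0$, then $N\ge1$ w.h.p.

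**Proof Sketch.** For $k/n>1/2$ the data are not separable. Otherwise, $|\mu^i|$ is bounded below while $|t_i|\le1$.

Combining the last two results along subsequences gives the capacity of Mixup.

**Corollary 2.6.** Fix $f$ and $\epsilon>0$. In the noise model,

$$\mathbb P(N=0)\to\begin{cases}1&\text{if }\ n\le d+(1-\epsilon)\,c_f\,d/(2\log d),\\[2pt]0&\text{if }\ n\ge d+(1+\epsilon)\,c_f\,d/(2\log d).\end{cases}$$

For $\mathrm{Beta}(\alpha,\alpha)$, the formulas give $c_f\approx3.8$ at $\alpha=1$ and $c_f\approx0.3$ at $\alpha=1024$.

## 3 Recovering the Capacity of Standard Training

Corollary 2.6 shows that the limiting capacity is $d$ for every $\alpha>0$, whereas it is $2d$ without mixing. We now resolve this discontinuity in the noise model.

### 3.1 The Weak Mixing Limit

As $\alpha\to0$, typical margins grow like $\log(1/\alpha)$. On that scale, the logistic loss becomes the constraint that margins are at least one. Mixing across classes leaves behind the convex, homogeneous cost

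$$W(u,v)=u+v+u\log\frac u{u+v}+v\log\frac v{u+v}.$$

**Definition 3.1.** Let $G\sim\mathcal N(0,1)$, and let $\mathcal V$ be the set of square-integrable functions $V=v(G)$ with $V\ge1$. Write $\|V\|^2=\mathbb EV^2$, and let $V'$ be an independent copy of $V$. For $\gamma\in(0,1/2)$ and $r\ge0$, define

$$\mathcal L(V)=\tfrac14\,\mathbb E\,W(V,V'),\qquad \Lambda(r)=\inf_{V\in\mathcal V}\Big\{\mathcal L(V)+r\big(\sqrt\gamma\,\|V\|-\mathbb E[GV]\big)\Big\}.$$

**Proposition 3.2.** The function $\Lambda$ has a unique maximizer $\sigma_\gamma\in(0,\infty)$, and its maximum is

$$\mathcal L^*=\min\{\mathcal L(V):V\in\mathcal V,\ \sqrt\gamma\,\|V\|\le\mathbb E[GV]\}.$$

Moreover, $\sigma_\gamma\to0$ as $\gamma\downarrow0$, and $\sigma_\gamma\to\infty$ as $\gamma\uparrow1/2$.

**Proof Sketch.** The program is strictly feasible for $\gamma<1/2$. Two distinct multipliers would force $G$ to be constant on an event of positive probability.

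### 3.2 The Critical Mixing Strength

**Theorem 3.3.** Assume the noise model with $1-d/n\to\gamma\in(0,1/2)$. Let the mixing distribution be $\mathrm{Beta}(\alpha,\alpha)$, where $\alpha=\alpha_n>0$ tends to zero at any rate. Then Mixup has error exponent

$$\mathcal E_n=\frac1{8\sigma_\gamma^2\alpha^2}.$$

In particular, fitting the training data has a sharp threshold at $\alpha=1/(\sigma_\gamma\sqrt{8\log n})$.

**Proof Sketch.** We show that every near-maximizer of the rescaled dual problem has norm close to $\sigma_\gamma$. Hence $|\mu^i|\approx\alpha\sigma_\gamma$, while $t_i\approx-1/2$. The near-maximizers form a convex subset of a thin spherical shell, so they are also close to one another. This supplies the independence needed to count mistakes.

By Proposition 3.2, the critical value of $\alpha\sqrt{\log n}$ tends to infinity as $n/d\downarrow1$ and to zero as $n/d\uparrow2$. Every schedule $\alpha=o(1/\sqrt{\log n})$ recovers Cover's full capacity.

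## 4 Conclusion

On Gaussian data, a linear model trained with a fixed amount of Mixup begins to make training mistakes shortly after the data become linearly dependent. This happens without collinearity and without label noise. In the noise model, the lost capacity returns when $\alpha$ decreases on the scale $1/\sqrt{\log n}$. Our results are asymptotic and assume balanced classes. They do not describe the behavior exactly at the thresholds, and for the signal model they cover only $n-d=O(d/\log d)$.

## 5 Reproducibility Statement

The paper contains no experiments. Appendix A collects the tools we use, and Appendices B and C contain the full proofs.

## A Review of Notation and Tools

We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ do not depend on $n$. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold in probability and uniformly in the index $i$.

### A.1 Properties of the Loss

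Both $S$ and $D$ are symmetric, with bounded derivatives of orders one to three. Direct differentiation gives

$$\partial_iL(u)=\frac2n\sum_j\partial_1\varphi_{ij}(u_i,u_j),\qquad|\partial_iL|\le1,\tag{1}$$

$$\partial_1S(0,v)=\mathbb E[\lambda\ell'((1-\lambda)v)],\qquad\partial_1D(0,v)=-q-\partial_1S(0,v).\tag{2}$$

Since $0<\ell''\le1/4$, we have $0\prec\nabla^2L\preceq\frac14\mathrm{Id}$. The standard inequalities for smooth convex functions give

$$2|\nabla L(u)-\nabla L(v)|^2\le L(u)-L(v)-\nabla L(v)\cdot(u-v)\le\tfrac18|u-v|^2.\tag{3}$$

As $\nabla L(\hat u)\perp U$, it follows that

$$2|\nabla L(u)-\nabla L(\hat u)|^2\le L(u)-L(\hat u)\quad\text{for all }u\in U.\tag{4}$$

We also have

$$D=D_0+\mathbb E\,\ell(|Z|),\qquad D_0(u,v)=\mathbb E[(1-\lambda)Z_++\lambda Z_-].\tag{5}$$

For fixed $f$, the homogeneous function $D_0$ is positive away from the origin. Hence $L(u)\ge c\|u\|_1$.

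The next two estimates are also for fixed $f$.

**Growth.** Let $H(x)=\sum_j\min(x_j^2,|x_j|)$. The Hessians of $S$ and $D$ are positive definite. At base points in a compact set, each function therefore exceeds its tangent plane by $c|\Delta|^2$ for increments $|\Delta|\le1$. By convexity, it exceeds it by $c|\Delta|$ for larger increments. Summing over pairs,

$$L(v+x)\ge L(v)+\nabla L(v)\cdot x+cH(x)\qquad\text{if }\|v-\kappa\mathbf 1\|_\infty\le1.\tag{6}$$

Separating the coordinates with $|x_j|>1$ shows that

$$|w\cdot x|\le|w|\sqrt{H(x)}+\|w\|_\infty H(x),\qquad\|x\|_1\le\sqrt{nH(x)}+H(x).\tag{7}$$

**Expansion.** Let $\Pi$ project onto the vectors that are constant on each class. Taylor expansion of (1) gives

$$|\nabla L(\kappa\mathbf 1+x)-ax|^2\le C\Big(|\Pi x|^2+\sum_jx_j^4\Big).$$

Suppose that $|x|^2=O(k)$ and $|\Pi x|^2+\sum_jx_j^4=o(k)$. Applying this bound along the segment from $0$ to $x$ yields

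$$|\nabla L(\kappa\mathbf 1+x)-ax|=o(\sqrt k),\qquad L(\kappa\mathbf 1+x)=L(\kappa\mathbf 1)+\tfrac a2|x|^2+o(k).\tag{8}$$

### A.2 Gaussian Matrices

The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). We use this when $k/n\le1/2+o(1)$. W.h.p., the singular values of $B$ then lie in $[c\sqrt n,C\sqrt n]$. The same holds after deleting any single row, or a prescribed set $I$ of $o(n)$ rows. These bounds extend to $M$ in the signal model with $k=o(n)$, since $\|M-B\|=|B^\top s|/|s|=O(\sqrt k)$.

Consequently, for such sets $I$,

$$\text{every }u\in U\text{ is within }C|u_I|\text{ of some }u'\in U\text{ with }u'_I=0.\tag{9}$$

To obtain $u'$, set the coordinates in $I$ to zero and restore $M^\top u'=0$ by a least-norm correction outside $I$.

We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). Let $g\in\mathbb R^n$ and $h\in\mathbb R^k$ be independent standard Gaussian vectors. If $x,y$ range over compact sets and $\psi$ is continuous, then

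$$\mathbb P\Big(\min_x\max_y\,[x^\top By+\psi(x,y)]<t\Big)\le2\,\mathbb P\Big(\min_x\max_y\,[|y|\,g\cdot x+|x|\,h\cdot y+\psi(x,y)]\le t\Big).$$

**Lemma A.1.** Let $F:\mathbb R^n\to\mathbb R$ be continuous and let $J\subset[0,\infty)$ be compact. Put

$$\mathcal K=\{v:|h||v|\le g\cdot v\},\quad A_r=\inf_v[F(v)+r(|h||v|-g\cdot v)],\quad Q(\mu)=\inf_v[F(v)-v^\top B\mu].$$

Then

$$\mathbb P\Big(\inf_{\ker B^\top}F<t\Big)\le2\,\mathbb P\Big(\inf_{\mathcal K}F\le t\Big),\qquad\mathbb P\Big(\sup_{|\mu|\in J}Q(\mu)>t\Big)\le2\,\mathbb P\Big(\sup_{r\in J}A_r\ge t\Big).$$

*Proof.* For the first bound, let $x$ and $y$ range over balls of radii $R$ and $r$, with $\psi=F(x)$. After replacing $g$ by $-g$, the comparison problem is $\min_{|v|\le R}[F(v)+r(|h||v|-g\cdot v)_+]$. Let $r\to\infty$ and then $R\to\infty$.

For the second, apply the inequality to $\min_{|\mu|\in J}\max_{|v|\le R}[\mu^\top B^\top v-F(v)]$ and use $h\cdot\mu\ge-|h||\mu|$. This gives the claim with the infimum in $A_r$ restricted to $|v|\le R$. These restricted infima are continuous in $r$ and decrease to $A_r$. By compactness, their maxima over $J$ decrease to $\sup_JA_r$. ∎

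If $\bar g$ is any vector, then

$$(|h|-|g-\bar g|)\,|v|\le\bar g\cdot v\quad\text{for all }v\in\mathcal K.\tag{10}$$

We apply this to truncations of $g$, which set to zero the coordinates above a given absolute value.

### A.3 Counting Mistakes

**Lemma A.2.** Let $z=z_n\to\infty$. For each $i$, let $m_i\in\mathbb R^k$ be a function of $s$ and the rows other than $b_i$.

(a) Suppose that w.h.p. every misclassified $i$ satisfies $b_i\cdot m_i<-z|m_i|$. Then $N<ne^{-z^2/2}$ w.h.p.

(b) Let $I$ be a deterministic set, and let $\nu$ be a function of $s$ and the rows outside $I$. Suppose that $\max_{i\in I}|m_i-\nu|=o(|\nu|)$, and that w.h.p. every $i\in I$ with $b_i\cdot m_i\le-z|\nu|$ is misclassified. If $\eta>0$ is fixed and $|I|e^{-(1+\eta)z^2/2}\ge1$, then $N\ge|I|e^{-(1+\eta)z^2/2}$ w.h.p.

*Proof.* Part (a) follows from Markov's inequality, since $\Phi(-z)=o(e^{-z^2/2})$.

For (b), choose $\delta>0$ with $(1+\delta)^2<1+\eta$ and put $\pi=\Phi(-(1+\delta)z)$. Then $\pi e^{(1+\eta)z^2/2}\to\infty$, so $|I|\pi\to\infty$. Conditioning on $\nu$ shows that w.h.p. at least $|I|\pi/2$ indices in $I$ satisfy $b_i\cdot\nu\le-(1+\delta)z|\nu|$.

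Choose deterministic $\epsilon_n\to0$ such that $\max_{i\in I}|m_i-\nu|\le\epsilon_n|\nu|$ w.h.p. For $i\in I$, the pair $(m_i,\nu)$ is independent of $b_i$. The expected number of $i\in I$ with

$$|m_i-\nu|\le\epsilon_n|\nu|\quad\text{and}\quad b_i\cdot(m_i-\nu)>\delta z|\nu|$$

is therefore at most $|I|\Phi(-\delta z/\epsilon_n)=o(|I|\pi)$. After discarding these indices, w.h.p. at least $|I|\pi/4$ remain, and all of them are misclassified. ∎

## B Full Proofs for Section 2

### B.1 Proof of Lemma 2.3

Put $\omega=t_i-(M\mu^i)_i$. For $u\in U$, we have $\nabla L(u^i)\cdot u=\omega u_i$. Convexity gives

$$0\ge L(\hat u)-L(u^i)\ge\omega\hat u_i.$$

If $\omega=0$, then $u^i$ is stationary on $U$, so $\hat u_i=0$. Conversely, if $\hat u_i=0$, then $\hat u=u^i$ and $\omega u_i=0$ for all $u\in U$. The rank assumption provides $u\in U$ with $u_i\ne0$, so $\omega=0$. Thus $\omega$ and $\hat u_i$ vanish together and otherwise have opposite signs. ∎

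### B.2 Proof of Theorem 2.4

Passing to subsequences, we may assume that $k$ is bounded or tends to infinity. In this proof, write $\gamma=k/n$ and $e=P\mathbf 1$. Then $|e|^2=(\tau^2+o(1))n$ and $\sum_je_j^4=O(n)$. In the signal model we also have

$$|s|^2\asymp n,\qquad\|s\|_\infty+\|e\|_\infty=O(\sqrt{\log n}),\qquad\max_i|b_i|^2=O(n/\log n).\tag{11}$$

In both models, $\gamma\|e\|_\infty=o(1)$.

**Part I: Coarse bounds.** Let $p$ be the projection of $\mathbf 1$ onto $U^\perp$, and put $\tilde u=\kappa(\mathbf 1-p)\in U$. Rotational invariance gives $|p|^2=O(k)$. By (9), the space $\{u\in U:u_i=0\}$ is within $O(\sqrt k)$ of $\kappa\mathbf 1$. Hence (3) and (6) give

$$L(u^i)-L(\kappa\mathbf 1)=O(k),\qquad|\nabla L(u^i)|=O(\sqrt k),\qquad H(u^i-\kappa\mathbf 1)=O(k).\tag{12}$$

The singular value bounds imply $|\mu^i|=O(\sqrt\gamma)$. By (7), $\|u^i-\kappa\mathbf 1\|_1=o(n)$. Equations (1) and (2) then give

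$$t_i=\partial_1S(0,\kappa)+\partial_1D(0,\kappa)+o(1)=-q+o(1).\tag{13}$$

**Part II: The projection is nearly optimal when $k\to\infty$.** Rotational invariance gives $|p|^2=(\tau^2+o(1))k$ and

$$p=\frac{|p|^2}{|e|^2}\,e+p',$$

where, given $s$ and $|p|$, the direction of $p'$ is uniform in $\{s,e\}^\perp$. Therefore $|\Pi p|^2+\sum_jp_j^4=O(k^2/n)=o(k)$. By (8),

$$|\nabla L(\tilde u)+\kappa ap|=o(\sqrt k),\qquad L(\tilde u)=L(\kappa\mathbf 1)+\tfrac12\kappa^2a\tau^2k+o(k).\tag{14}$$

For a matching lower bound, condition on $s$ and let $F(v)=\min_\beta L(v+\beta s)$. Since $P\hat u\in\ker B^\top$, we have $L(\hat u)\ge\inf_{\ker B^\top}F$. By Lemma A.1, it suffices to bound $F$ from below on $\mathcal K$.

Truncate $g$ at level $\gamma^{-1/4}$, apply $P$, and call the result $\bar g$. Gaussian tail bounds show that truncation moves $g$ by $o(\sqrt k)$. The projection moves it by a further $O(1)$. Thus $\rho:=|h|-|g-\bar g|=(1+o(1))\sqrt k$. Define

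$$w=\kappa a\tau\sqrt\gamma\,\big(\bar g-\rho e/|e|\big).$$

Then $w\cdot s=0$, and (10) gives $w\cdot v\ge0$ on $\mathcal K$. Using $\bar g\cdot e=O(\sqrt n)$ and $|\Pi\bar g|=O(1)$, we find

$$\|w\|_\infty=o(1),\quad|\Pi w|^2=o(k),\quad|w|^2=\kappa^2a^2\tau^2k+o(k),\quad w\cdot\mathbf 1=-\kappa a\tau^2k+o(k).$$

Put $\bar u=\kappa\mathbf 1+w/a$ and $\zeta=\nabla L(\bar u)-w$. The estimates above and (8) give

$$w\cdot\bar u=o(k),\qquad L(\bar u)=L(\kappa\mathbf 1)+\tfrac12\kappa^2a\tau^2k+o(k),\qquad|\zeta|=o(\sqrt k).$$

Also $\|\zeta\|_\infty=o(1)$ by (1). Once $\|\zeta\|_\infty\le c$, we have $\zeta\cdot x+cH(x)\ge-|\zeta|^2/(4c)$ for every $x$. So for $u=v+\beta s$ with $v\in\mathcal K$, inequality (6) yields

$$L(u)\ge L(u)-w\cdot u\ge L(\bar u)-w\cdot\bar u-\frac{|\zeta|^2}{4c}=L(\kappa\mathbf 1)+\tfrac12\kappa^2a\tau^2k-o(k).$$

Together with (14), this proves $L(\tilde u)-L(\hat u)=o(k)$.

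**Part III: The multipliers when $k\to\infty$.** The fourth-moment bound on $p$ gives $\|\tilde u\|_\infty=o(\sqrt k)$. By (9), (3) and (14), we have $L(u^i)\le L(\tilde u)+o(k)$. Applying (4) to both $u^i$ and $\tilde u$ gives

$$|\nabla L(u^i)+\kappa ap|=o(\sqrt k).$$

Now $p=M(M^\top M)^{-1}B^\top e$, and $M^\top M/n$ tends to the identity in operator norm. Also $|B^\top e|=(\tau+o(1))\sqrt{nk}$. Restricting the last display to the coordinates other than $i$, we obtain

$$\Big|\mu^i+\frac{\kappa a}nB^\top e\Big|=o(\sqrt\gamma),\qquad|\mu^i|=(1+o(1))\,\kappa a\tau\sqrt\gamma.\tag{15}$$

**Part IV: Removing the dependence on $b_i$.** We construct vectors $m_i$, not depending on $b_i$, such that

$$|m_i-\mu^i|=O(n^{-1/4}),\qquad(M\mu^i)_i=b_i\cdot m_i+o(1)(1+|b_i\cdot m_i|).\tag{16}$$

In the noise model, take $m_i=\mu^i$.

In the signal model, let $B^\circ$ be $B$ with row $i$ set to zero, and put $M^\circ=PB^\circ$. By (11), $\|M-M^\circ\|=o(\sqrt n)$, so the singular value bounds hold for $M^\circ$. Let $u^\circ$ minimize $L$ subject to $u_i=0$ and $M^{\circ\top}u=0$, and let $m_i$ be its multiplier. With $\beta(u)=s\cdot u/|s|^2$, we have

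$$(M-M^\circ)^\top u=-s_i\beta(u)b_i\quad\text{whenever }u_i=0.\tag{17}$$

By (7), (11) and (12), $\beta(u^i)=O(1)$. Since $|s_i||b_i|=O(\sqrt n)$, a correction of norm $O(1)$ makes $u^i$ feasible for the new problem. By (3), $L(u^\circ)-L(\kappa\mathbf 1)=O(k)$. Then (6) and (7) give $\beta(u^\circ)=O(1)$ as well.

Add (3) to the same inequality with its arguments exchanged, and use (17):

$$4|\nabla L(u^i)-\nabla L(u^\circ)|^2\le(M\mu^i-M^\circ m_i)\cdot(u^i-u^\circ)=s_i\big(\beta(u^\circ)\,b_i\cdot\mu^i-\beta(u^i)\,b_i\cdot m_i\big).$$

Put $\Delta=\mu^i-m_i$. Outside coordinate $i$, the gradient difference equals $M\Delta-s_i(b_i\cdot m_i)s/|s|^2$. Hence

$$n|\Delta|^2\le O(1)\Big(|s_i|\big(|b_i\cdot\Delta|+|b_i\cdot m_i|\big)+\frac{s_i^2}n(b_i\cdot m_i)^2\Big).\tag{18}$$

Using $|s_i||b_i|=O(\sqrt n)$ and $|m_i|\le O(1)+|\Delta|$, we get $|\Delta|=O(n^{-1/4})$. Next, multiply (18) by $|b_i|^2/n$ and use (11):

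$$(b_i\cdot\Delta)^2\le o(1)\big(|b_i\cdot\Delta|+|b_i\cdot m_i|+(b_i\cdot m_i)^2\big).$$

Thus $|b_i\cdot\Delta|=o(1)(1+|b_i\cdot m_i|)$. Finally,

$$|(M\mu^i)_i-b_i\cdot\mu^i|\le\frac{|s_i|\,|B^\top s|\,|\mu^i|}{|s|^2}=O(\gamma\sqrt{\log n})=o(1).$$

This proves (16).

**Part V: Counting.** Fix $\eta>0$. By Lemma 2.3, (13) and (16), the following hold w.h.p. for all $i$:

- If $i$ is misclassified, then $b_i\cdot m_i\le-(1-\eta)q$.
- If $b_i\cdot m_i\le-(1+\eta)q$, then $i$ is misclassified.

Let $z_n=\sqrt{2\mathcal E_n}=q/(\kappa a\tau\sqrt\gamma)$. By (15) and (16), or by Part I and (16) when $k$ is bounded,

$$|m_i|\le(1+o(1))\,q/z_n+O(n^{-1/4}).$$

If $\mathcal E_n\ge(1+\epsilon)\log n$, Lemma A.2(a) applies with $z=\sqrt{2\log n}$ and gives $N=0$ w.h.p.

If $\mathcal E_n\le(1-\epsilon)\log n$, then $k\ge cn/\log n$, so $n^{-1/4}=o(\sqrt\gamma)$. Lemma A.2(a) with $z=(1-2\eta)z_n$ gives the upper bound on $N$. For the lower bound, take any set $I$ of size $k$ and put

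$$\nu=-\frac{\kappa a}n\sum_{j\notin I}e_jb_j.$$

Since $|\sum_{j\in I}e_jb_j|=O(k)$, (15) and (16) give $|m_i-\nu|=o(|\nu|)$. So Lemma A.2(b) applies with $z=(1+2\eta)z_n$ for small $\eta$. As $\log(n/|I|)=o(\mathcal E_n)$ and $\eta$ is arbitrary, the two bounds match. ∎

### B.3 Proof of Proposition 2.5

Pass to a subsequence with $k/n\to\gamma>0$. A separating vector exists with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le d-1)$ (Cover, 1965). This tends to zero if $\gamma>1/2$, so assume $\gamma\le1/2$.

Truncate $g$ at a constant level $K$ large enough that $|g-\bar g|\le|h|/2$ w.h.p. For $v\in\mathcal K$, (10) gives

$$c\|v\|_1\le\bar g\cdot v\le O(\sqrt n)+K\|v-\kappa\mathbf 1\|_1.$$

Since $\|v\|_1\ge\kappa n-\|v-\kappa\mathbf 1\|_1$, it follows that $\|v-\kappa\mathbf 1\|_1\ge cn$ on $\mathcal K$. By (6), (7) and Lemma A.1, $L(\hat u)\ge L(\kappa\mathbf 1)+cn$ w.h.p.

Write $\nabla L(\hat u)=B\hat\mu$. Convexity gives

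$$L(\hat u)-L(\kappa\mathbf 1)\le-\kappa\mathbf 1^\top B\hat\mu\le Cn|\hat\mu|,$$

so $|\hat\mu|\ge c$ w.h.p.

Next, $c\|\hat u\|_1\le L(\hat u)\le L(0)=n\log2$. The coordinates of $\hat u$ have a common law by symmetry, so $\mathbb E|\hat u_i|\le C$. Take $|I|=\lceil n^{1/4}\rceil$. Then $|\hat u_I|=O(n^{1/4})$, and (9) and (3) give

$$L(\hat u)\le L(u^i)\le L(u^I)\le L(\hat u)+o(n)\quad\text{for }i\in I.$$

By (4) and the singular value bounds, $\mu^I$ and all $\mu^i$ with $i\in I$ are within $o(1)$ of $\hat\mu$. Since $t_i\ge-1$, Lemma A.2(b) applies with $m_i=\mu^i$, $\nu=\mu^I$ and $z=\log\log n$. Hence $N\ge1$ w.h.p. ∎

## C Full Proofs for Section 3

### C.1 Proof of Proposition 3.2

Direct integration shows that, for $u,v>0$,

$$W(u,v)=\int_0^1\frac{(1-\lambda)Z_++\lambda Z_-}{\lambda(1-\lambda)}\,d\lambda.\tag{19}$$

In particular, $W$ is convex. It also satisfies

$$(1-\log2)(u+v)\le W(u,v)\le u+v,\qquad\partial_1W(u,v)=1+\log\frac u{u+v}.$$

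Thus $\mathcal L$ is convex and $L^2$-continuous on $\mathcal V$. Its unique unconstrained minimizer is $V\equiv1$, which is infeasible.

**Existence.** The function $V=1+tG_+$ has $\mathbb E[GV]=t/2$ and $\|V\|\le1+t/\sqrt2$, so it is strictly feasible for large $t$. Every feasible $V$ satisfies

$$\sqrt\gamma\,\|V\|\le K\,\mathbb EV+\|(G-K)_+\|\,\|V\|.$$

Taking $K$ large gives $\|V\|\le C\mathcal L(V)$. Weak compactness and lower semicontinuity now give a minimizer $V_*$. By Slater's condition, $\max\Lambda=\mathcal L^*$ is attained, and $\Lambda(r)\to-\infty$ as $r\to\infty$. Zero is not a maximizer, because $\Lambda(0)=\mathcal L(1)<\mathcal L^*$.

**Uniqueness.** For any maximizer $r$, the function $V_*$ minimizes the corresponding Lagrangian. Perturbing $V_*$ on the events $\{1+\delta\le V_*\le1/\delta\}$ gives

$$\chi(V_*)+r\big(\sqrt\gamma\,V_*/\|V_*\|-G\big)=0\quad\text{a.s. on }\{V_*>1\},$$

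where $\chi(v)=\frac12\mathbb E\,\partial_1W(v,V_*')$ is strictly increasing. If this held for two values of $r$, both summands would vanish. The first would make $V_*$ constant on $\{V_*>1\}$, and the second would then make $G$ constant there. This event has positive probability, so we have a contradiction.

**The limit $\gamma\downarrow0$.** Fix $r>0$. Let $V=1+\mathbf 1\{G>1/r\}$ and $\pi=\mathbb P(G>1/r)$. Since $\partial_1W\le1$,

$$\Lambda(r)\le\mathcal L(1)+\pi/2+2r\sqrt\gamma-\pi.$$

For small $\gamma$ this is less than $\Lambda(0)$, and concavity gives $\sigma_\gamma<r$.

**The limit $\gamma\uparrow1/2$.** If $\mathcal L^*$ stayed bounded along a subsequence, a weak limit $V\ge1$ of the minimizers would satisfy

$$\|V\|/\sqrt2\le\mathbb E[GV]<\mathbb E[G_+V]\le\|V\|/\sqrt2.$$

So $\mathcal L^*\to\infty$. Testing $V\equiv1$ in $\Lambda(\sigma_\gamma)$ gives $\mathcal L^*\le\mathcal L(1)+\sigma_\gamma\sqrt\gamma$, and hence $\sigma_\gamma\to\infty$. ∎

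### C.2 Proof of Theorem 3.3

Let $T=\log(1/\alpha)$. For vectors $v$ that vanish on $I$, define

$$F_I(v)=\frac{L(Tv)-|I|\log2}{\alpha T},\qquad Q_I(\mu)=\inf_{v:\,v_I=0}\,[F_I(v)-v^\top B\mu].$$

The concave function $Q_I$ is maximized at $\mu^I/\alpha$, with maximum $F_I(u^I/T)$. We use the following lemma, which is proved afterwards.

**Lemma C.1.** Suppose $|I|=o(n)$. Then $F_I(v)\ge c\|v\|_1$ for large $n$. Moreover, for every $\eta>0$ there is $c_\eta>0$ such that, for every fixed $\delta>0$, the following hold with probability $1-e^{-\Omega(n)}$:

1. $|\max Q_I-n\mathcal L^*|\le\delta n$.
2. $Q_I(\mu)\le(\mathcal L^*-c_\eta)n$ whenever $\big||\mu|-\sigma_\gamma\big|\ge\eta$.

By symmetry and a union bound, the lemma applies to all singletons at once. It gives

$$|\mu^i|=(\sigma_\gamma+o(1))\alpha,\qquad\|u^i\|_1=O(Tn).$$

For the Beta distribution, $\mathbb E[\lambda(1-\lambda)]=\frac12-q\le\alpha/2$. By (2), both $\partial_1S(0,v)$ and $\partial_1D(0,v)$ equal $-\frac14+O(\alpha(1+|v|))$. Equation (1) then gives

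$$t_i=-\tfrac12+O(\alpha T)=-\tfrac12+o(1).$$

Thus $t_i/|\mu^i|=-(1+o(1))z_n$, where $z_n=1/(2\sigma_\gamma\alpha)=\sqrt{2\mathcal E_n}$. Lemmas 2.3 and A.2(a), with $m_i=\mu^i$, prove part 1 of Definition 2.2 and the upper bound in part 2.

For the lower bound, we have $\mathcal E_n\le(1-\epsilon)\log n$, so $\alpha\ge c/\sqrt{\log n}$. Take $|I|=\lceil\alpha^2n\rceil$. For $i\in I$, the infimum defining $Q_I$ is over a smaller set than the one defining $Q_{\{i\}}$. Therefore

$$Q_I(\mu^i/\alpha)\ge Q_{\{i\}}(\mu^i/\alpha)-\frac{|I|\log2}{\alpha T}=n\mathcal L^*-o(n).$$

The same lower bound holds at $\mu^I/\alpha$, and by concavity at the midpoint of these two vectors. By Lemma C.1, all three vectors have norm $\sigma_\gamma+o(1)$. The parallelogram law gives $|\mu^i-\mu^I|=o(\alpha)$.

Now apply Lemma A.2(b) with $\nu=\mu^I$ and $z=(1+\eta)z_n$, for arbitrarily small $\eta>0$. Since $\log(n/|I|)\le2T=o(\mathcal E_n)$, this gives the matching lower bound. ∎

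#### C.2.1 Proof of Supporting Lemma

**Part I: Estimates for the pair losses.** The mixing density is $(\lambda(1-\lambda))^{\alpha-1}/\mathrm B(\alpha,\alpha)$, and $\alpha\mathrm B(\alpha,\alpha)\to2$. The density is at least $c\alpha$, so (5) gives

$$D(u,v)\ge c\alpha(|u|+|v|).\tag{20}$$

For $u,v\ge0$, the integrand defining $D_0$ is at most $\lambda(1-\lambda)(u+v)$. Dominated convergence and (19) give

$$\frac{D_0(Tu,Tv)}{\alpha T}=\frac{D_0(u,v)}\alpha\to\tfrac12W(u,v)\tag{21}$$

uniformly on bounded subsets of $(0,\infty)^2$.

For $u,v\in[1,K]$ with $K$ fixed, we also have

$$\ell(Tu)\le\alpha,\qquad S(Tu,Tv)\le\alpha,\qquad(D-D_0)(Tu,Tv)=O(\alpha\log T).\tag{22}$$

For the last bound, if $\lambda$ is within $1/T$ of an endpoint, then $|Z|\ge T-2K$ and $\ell(|Z|)\le e^{2K}\alpha$. The other values of $\lambda$ have probability $O(\alpha\log T)$, and $\ell(|Z|)\le\log2$.

Since $\ell$ is 1-Lipschitz, both pair losses satisfy

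$$\big|\varphi_{ij}(0,v)-\tfrac12(\log2+\ell(v))\big|\le2\,\mathbb E[\lambda(1-\lambda)]\,|v|\le\alpha|v|.$$

Applying this to the pairs that meet $I$ gives

$$F_I(v)=\frac1{n\alpha T}\Big(\sum_{i,j\notin I}\varphi_{ij}(Tv_i,Tv_j)+|I|\sum_{j\notin I}\ell(Tv_j)\Big)+O\Big(\frac{|I|}n\|v\|_1\Big).\tag{23}$$

By (20), $F_I(v)\ge c\|v\|_1$ for large $n$.

**Part II: Limits of the comparison problems.** We use Lemma A.1 on the coordinates outside $I$, with $F=F_I$. Call a deterministic sequence $(g,h)$ *typical* if $|h|/\sqrt n\to\sqrt\gamma$ and, within each class, the empirical law of $g$ tends to $\mathcal N(0,1)$ in quadratic Wasserstein distance. We claim that along every typical sequence,

$$\limsup\frac1n\sup_{r\in J}A_r\le\sup_J\Lambda,\qquad\liminf\frac1n\inf_{\mathcal K}F_I\ge\mathcal L^*.\tag{24}$$

For the first bound, take a bounded continuous function $v\ge1$ and set $v_j=v(g_j)$ for $j\notin I$. Asymptotically, half of the ordered pairs join different classes. By (21)–(23), with $V=v(G)$,

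$$\tfrac1n\big[F_I(v)+r(|h||v|-g\cdot v)\big]\to\mathcal L(V)+r\big(\sqrt\gamma\,\|V\|-\mathbb E[GV]\big)$$

uniformly for $r\in J$. Such functions are dense in $\mathcal V$. Given $t>\sup_J\Lambda$, each $r\in J$ therefore has a neighborhood on which one of these limits is below $t$. A finite cover of $J$ proves the first bound.

For the second, it suffices to consider vectors $v\in\mathcal K$ with $F_I(v)\le Cn$. They satisfy $\|v\|_1=O(n)$. By (10), with $g$ truncated at a large constant, they also satisfy $|v|=O(\sqrt n)$. Along a subsequence, the empirical laws of $(g_j,v_j)$ in the two classes converge weakly to laws of pairs $(G,V_+)$ and $(G,V_-)$. The $g_j^2$ are uniformly integrable under these empirical laws, so the products $g_jv_j$ are too. Passing to the limit in the definition of $\mathcal K$ gives

$$\sqrt\gamma\,\Big(\frac{\|V_+\|^2+\|V_-\|^2}2\Big)^{1/2}\le\frac{\mathbb E[GV_+]+\mathbb E[GV_-]}2.\tag{25}$$

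Fix $\delta\in(0,1)$, and suppose that a fraction $\pi_n$ of one class outside $I$ has $v_j\le1-\delta$. The pairs among these points contribute at least $c\pi_n^2\alpha^{-\delta}/T$ to $F_I/n$. Hence $\pi_n\to0$, and $V_\pm\ge1$ almost surely.

Keep only the $D_0$ terms in (23), and apply (21) with continuous cutoffs compactly supported in $(0,\infty)^2$. This gives

$$\liminf F_I(v)/n\ge\tfrac14\mathbb E\,W(V_+,V_-),$$

with the two arguments independent. Now set $V=\frac12(\mathbb E[V_+\mid G]+\mathbb E[V_-\mid G])\in\mathcal V$. By (25) and Jensen's inequality, $V$ is feasible. Convexity and symmetry of $W$ give

$$\tfrac14\mathbb E\,W(V_+,V_-)\ge\mathcal L(V)\ge\mathcal L^*.$$

This proves (24).

**Part III: Transfer to $B$.** The three distances that define typicality have means tending to zero and are $O(n^{-1/2})$-Lipschitz in $(g,h)$. By Gaussian concentration, they are below any fixed positive number with probability $1-e^{-\Omega(n)}$. Since (24) holds along every typical sequence, its bounds hold up to any fixed tolerance with that probability. All remaining statements hold with probability $1-e^{-\Omega(n)}$.

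The first part of Lemma A.1 gives $\max Q_I\ge(\mathcal L^*-\delta)n$. Choose $R>\sigma_\gamma+\eta$ with $\Lambda(R)<-1$. The second part, with $J=\{R\}$, gives $Q_I<0$ on the sphere of radius $R$. Since $Q_I(0)\ge0$, concavity gives $Q_I<0$ outside that sphere as well.

Taking $J=[0,R]$ now gives $\max Q_I\le(\mathcal L^*+\delta)n$, which proves the first assertion. Finally, take $J=\{r\in[0,R]:|r-\sigma_\gamma|\ge\eta\}$. The function $\Lambda$ is upper semicontinuous and has a unique maximizer, so $\sup_J\Lambda<\mathcal L^*$. Since also $\mathcal L^*>0$, the second assertion follows. ∎
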